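# Every context-free grammar is close to one with k-Testable skeletons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The skeleton of a derivation tree is what remains when its nonterminals are erased. In 1993 García asked which context-free languages have a grammar whose skeletons form a $k$-Testable set in the Strict sense ($k$-TS). We prove that all of them do, even in Chomsky normal form, and that the structure given by any grammar can be kept almost intact. For a binary grammar with $n$ nonterminals and any fixed $\varepsilon>0$, changing at most a fraction $\varepsilon$ of the brackets of each derivation tree produces a $k$-TS set of binary trees, with $k=O(\log n)$ and polynomially many patterns. The language and the probabilities of its words are preserved exactly, and the new set is learnable from positive data in polynomial time. If the brackets may be changed freely, $k=\log\log n+O(1)$ suffices. Both bounds on $k$ are optimal. We also determine which ambiguity functions of growth rate below 4 are realized by $k$-TS sets of binary skeletons.

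## I. INTRODUCTION

A tree set is $k$-TS when it is specified by a list of permitted patterns with $k$ levels. García [5] gave an algorithm that identifies these sets from positive data, and used it to infer context-free grammars from their skeletons. He left open which languages can be reached in this way.

For strings, strict local testability is a severe restriction: it excludes $(aa)^+$. Crespi Reghizzi and San Pietro recover all regular string and tree languages by spelling out states in a doubled alphabet [2], [3]. A skeleton has no spare labels, so only its shape can carry such information. The idea of recognizing a nonterminal from the shape of its production is due to Lautemann, Schwentick and Thérien [9]. Their normal form essentially gives the bare answer for $k=3$ with unrestricted arity, and we do not claim that case as new.

An unconstrained encoding, however, says little about learning syntax, because its trees need not resemble those of the given grammar. Our main result (Theorem VI.1) is that resemblance can be required. Every binary grammar becomes $k$-TS after an arbitrarily small fraction of the brackets of each tree is changed. No label, node or terminal is added.

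We also find the least $k$ in each of three settings: free rebracketing (Theorem V.1), small changes, and small deletions of brackets (Theorems VI.1–VI.3). Theorem V.2 is an analogue for grammars of Krieger's embedding theorem [8].

For language modeling, the consequence is that a stochastic $k$-testable model [11] on unlabelled binary trees reproduces exactly the word distribution of any stochastic binary grammar. It can do so while agreeing with that grammar on 99% of the constituents of every parse.

## II. PRELIMINARIES AND NOTATION

The terminal alphabet $\Sigma$ is fixed, and implied constants may depend on it. Logarithms are to base 2, and $n\ge2$.

A *skeleton* is a finite ordered tree whose leaves are labelled in $\Sigma$ and whose inner nodes are all labelled $\sigma$. **Every inner node has at least two children**, so chains of unary nodes cannot serve as labels. The *yield* is the word on the leaves. A *bracket* is the interval of positions below an inner node. A word of length $\ell$ has $\mathrm{Cat}(\ell-1)$ binary skeletons, where $\mathrm{Cat}$ denotes the Catalan numbers, and each has $\ell-1$ brackets.

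We write $t/x$ for the subtree of $t$ at the node $x$, and $t|d$ for the restriction of $t$ to the nodes of depth at most $d$. The *$k$-root* of $t$ is $t|(k-2)$. Its *$k$-windows* are the trees $(t/x)|(k-1)$. In [5] these are $\mathbf r_{k-1}(t)$ and the elements of $\mathbf l_{k-1}(t)\cup\mathbf p_k(t)$.

For a set $S$ of skeletons, $T_k(S)$ consists of the skeletons whose $k$-root is the $k$-root of a member of $S$ and whose $k$-windows all occur in members of $S$. A set $T$ of bounded arity is *$k$-TS* if $T=T_k(T)$. We write $\|T\|_k$ for the number of its $k$-roots and $k$-windows. If each of these has at most $\nu$ nodes, then $\|T\|_k=2^{O(\nu)}$.

The $k$-root of $t$ and the windows at proper ancestors of $x$ see at most the $k$-root of $t/x$. This gives the *exchange property*:

> (E) Let $T$ be $k$-TS and $t,t'\in T$. If $t/x$ and $t'/x'$ have the same $k$-root, then replacing $t/x$ by $t'/x'$ in $t$ gives a member of $T$.

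Every $k$-TS set $T$ is the skeleton set of a grammar $G_T$ [5]. Its symbols are the $k$-roots of subtrees. A window $\omega=\sigma(\alpha_1,\dots,\alpha_r)$ gives the production $\omega|(k-2)\to\alpha_1\cdots\alpha_r$, and a start symbol copies the productions of the $k$-roots of $T$. Each member of $T$ has exactly one derivation tree in $G_T$. It therefore suffices to construct $k$-TS sets with prescribed yields.

A grammar is *binary* if every right-hand side consists of two symbols, terminal or not. We allow repeated productions, and a derivation tree records which copy it uses. Every context-free language has a binary grammar once its words of length less than two are removed.

To obtain Chomsky normal form literally, replace each leaf $a$ by $\sigma(a)$. This turns a binary $k$-TS set into a $(k+1)$-TS set, to which the trees $\sigma(a)$ of one-letter words can be added. As in [5], the empty word is not considered.

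## III. TILE SYSTEMS

A *tile system* has a finite set of *names*, some of them initial, and a finite list of *tiles* $(A,\tau)$. Here $A$ is a name, and $\tau$ is a skeleton with at least one inner node in which some leaves, the *holes*, carry names instead of terminals.

A *tiling* from $A$ consists of a tile $(A,\tau)$ together with a tiling from the name of each hole. Substitution *assembles* a tiling into a skeleton.

The system is *$d$-readable* if there is a partial function $\kappa$ with the following property. Whenever a tiling from an initial name assembles $t$, the value $\kappa((t/x)|d)$ is defined exactly when $x$ is the root of a tile, and it is then the name of that tile.

**Lemma III.1.** Let $T$ be the set assembled from the initial names of a $d$-readable system. Suppose that tiles have depth at most $h$ and holes lie at depth at most $e$, where $e\ge1$. If $k\ge 1+\max(h,d+e)$ and $F$ is a finite set of skeletons of depth at most $k-2$, then $T\cup F$ is $k$-TS.

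*Proof.* Let $t\in T_k(T\cup F)$. If $t$ has depth at most $k-2$, no other skeleton has the same $k$-root, so $t\in T\cup F$.

Otherwise the $k$-root of $t$ has a leaf $\sigma$, so it comes from $T$. The windows of depth $k-1$ also come from $T$. Any other window is an entire subtree, and it lies inside the window of the lowest ancestor whose subtree has depth at least $k-1$. Thus all windows of $t$ occur in $T$.

We show by induction on the size of $t/x$ that, if $\kappa((t/x)|d)=A$, then $t/x$ is assembled from $A$. The window at $x$ occurs at a node of a member of $T$, and that node is the root of a tile $(A,\tau)$. Since $h\le k-1$, the tree $t/x$ is $\tau$ with subtrees substituted for its holes. Since $d+e\le k-1$, the value of $\kappa$ on each of these subtrees is the name of its hole, so the induction hypothesis applies.

Finally, $d\le k-2$, so $\kappa(t|d)$ is an initial name. Hence $t\in T$. □

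**Example 1.** The grammar $S\to aA\mid aa$, $A\to aS$ generates $(aa)^+$, and its skeletons are right combs. All long combs have the same $k$-root, so by (E) this set is not $k$-TS for any $k$.

Now take the tiles $(S,\sigma(\sigma(a,a),S))$ and $(S,\sigma(\sigma(a,a),\sigma(a,a)))$, with $F=\{\sigma(a,a)\}$. The tile roots are the nodes whose left child is an inner node. We obtain a 3-TS set with the same yields, at the cost of about half of the brackets. □

We next describe a general way to make a system readable. Fix $b\ge3$ and a set $\mathcal C$ of binary shapes with $b$ leaves, in each of which the left child of the root is a leaf. Suppose that every tile is binary and has more than $b$ terminals. Suppose also that it has one or more distinguished subtrees, called *slots*, each having $b$ leaves, all terminal, and a root at depth less than $\Delta$.

Put $D=\lfloor|\mathcal C|/\Delta\rfloor$, and fix an injection of $\{0,\dots,\Delta-1\}\times\{1,\dots,D\}$ into $\mathcal C$. Give each tile a *message*, consisting of one digit in $\{1,\dots,D\}$ per slot, so that the message determines the name. To *sign* a tile:

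1. Give each slot the shape that encodes its depth and its digit, keeping its yield.
2. Replace every other subtree that has $b$ leaves, all terminal, and has the form $\sigma(a,\sigma(u,v))$ with $a\in\Sigma$, by $\sigma(\sigma(a,u),v)$.

A rotation in step 2 changes one bracket and does not increase the depth. Neither step moves a hole.

**Lemma III.2.** If the signed tiles have depth at most $h$, the signed system is $h$-readable. Moreover, $(t/x)|h$ determines the message of a tile rooted at $x$.

*Proof.* Distinct subtrees with $b$ leaves are disjoint. Hence the operations do not interfere with one another, and they create no further subtree with $b$ leaves.

In an assembled tree, a subtree containing the root of a tile has more than $b$ leaves. So the subtrees with $b$ leaves whose left child is a leaf are exactly the slots.

Each slot points, through its encoded depth, to the root of its tile. Thus $x$ is a tile root exactly when some slot points to it, and these slots, from left to right, spell its message. They lie entirely in $(t/x)|h$. They can be recognized there, because a subtree of $(t/x)|h$ whose leaves are all terminal is a subtree of $t$. □

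## IV. PRODUCTIONS WITH MANY TERMINALS

Every tile needs terminals for its slots, whereas a derivation tree may have large regions far from all leaves. To supply them, each large subtree will hand a prefix of its yield to the production above it. This extends the construction of the operator normal form [6]; see [10] for related normal forms. The prefix has to be remembered in the name of the subtree. The point is that a production can collect many prefixes while handing over only one.

Let $H$ be a binary grammar with nonterminal set $N$ and terminal alphabet $\Sigma\cup\Theta$. The extra letters $\Theta$ are needed only in Section VI. Fix $s,K\ge1$.

A word is *long* if it has at least $s$ letters or contains a letter of $\Theta$. Its *head* is then its shortest long prefix, and its *tail* is the rest. A string of letters and nonterminals is *rich* if it contains a letter of $\Theta$, or $K$ disjoint factors from $\Sigma^s$.

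**Lemma IV.1.** There is a grammar $H^\circ$ whose nonterminals are the elements of $N$ and the pairs $[u,A]$, with $u$ a head and $A\in N$, such that:

a) For each $A\in N$, the derivation trees from $A$ in $H^\circ$ and in $H$ are in yield-preserving bijection. Each production of $H^\circ$ stands for a fragment of a derivation tree of $H$, and the bijection glues these fragments together.

b) Each right-hand side has at most $K+1$ nonterminals, all of them pairs. It has at most $(4K+3)s$ letters, at most three of them in $\Theta$.

c) Each right-hand side is rich, except in productions $A\to y$ with $A\in N$, $y\in\Sigma^*$ and $|y|<Ks$.

The number of nonterminals is at most $|N|(|\Theta|+2)(|\Sigma|+1)^s$.

*Proof.* Call a node $z$ of a derivation tree *big* if its yield $y(z)$ is long and has a rich tail. Leaves are not big. The parent of a big node $z$ is big, because its head ends no later than the head of $y(z)$.

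Put $c(z)=y(z)$ if $z$ is not big. Put $c(z)=u'[u',B]$ if $z$ is big, with label $B$ and head $u'$. In both cases $c(z)$ has at most $(K+1)s$ letters, at most one of them in $\Theta$.

Let $v$ be big, with label $A$ and head $u$. A *cut* below $v$ is a sequence of nodes $z_1,\dots,z_r$, from left to right, that meets every path from $v$ to a leaf once. The letters before the first nonterminal of $c(z_1)\cdots c(z_r)$, or all its letters if there is none, form a long prefix of $y(v)$. So this string can be written $u\beta$.

Start with the cut $(v)$. While $\beta$ is not rich, replace the leftmost big node of the cut by its two children. If no big node remains, $\beta$ is the tail of $y(v)$, which is rich. Hence the procedure stops.

The resulting *fragment* is the subtree at $v$ with each big node of the final cut made into a leaf and labelled by its pair. For each fragment that arises, include the productions $[u,A]\to\beta$ and $A\to u\beta$. Also include $A\to y$ for each derivation tree from $A$ with yield $y$ whose root is not big. Part c) is immediate.

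For b), consider $\beta$ just before the last step, when it is not rich. Each of its nonterminals after the first is preceded by its own head, which lies in $\Sigma^s$. Thus $\beta$ has at most $K$ nonterminals and at most $K+1$ maximal runs of letters. These runs contain at most $K-1$ disjoint factors of length $s$, so they contain fewer than $2Ks$ letters.

At that moment $u\beta$ has fewer than $(2K+1)s$ letters, at most one of them in $\Theta$. The last step replaces one string $c(z)$ by two, which gives b). It also follows that there are finitely many fragments.

For a), apply the procedure at the root, if it is big, and then recursively at the big nodes of each final cut. To see that this is a bijection, note that the labelled fragment determines which of its nodes are big and what their heads are:

- A node with no pair below it has its whole yield in the fragment.
- A node with a pair below it is big. Its head is determined by the head recorded in its first pair and the letters to the left of that pair.

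Now attach to a fragment arbitrary trees with big roots that match its pairs. The result has a big root with head $u$, and the procedure returns the same fragment. So gluing and decomposing are inverse operations.

Finally, there are at most $(|\Theta|+1)(|\Sigma|+1)^s$ heads. □

We shall twice use the following *standard parameters*:
$$K=3+\lceil 8\log(|\Sigma|+1)\rceil,\qquad b=s=3q+1,$$
where $q\ge2$ is a power of two. A shape in $\mathcal C$ has a leaf as its left child. Its right child is a complete binary tree with $q$ leaves, each replaced by one of the two shapes with three leaves. There are $2^q$ such shapes, all of depth $\log q+3$. If $\Delta\le2^{q/2}$, the number of messages that fit in $K-1$ slots is at least
$$2^{(K-1)q/2}\ \ge\ 2^q(|\Sigma|+1)^s. \tag{1}$$

## V. LANGUAGES WITH k-TS SKELETONS

**Theorem V.1.** Let $G$ be a binary grammar with $n$ nonterminals.

a) $L(G)$ is the set of yields of a $k$-TS set $T$ of binary skeletons, with $k\le\log\log n+O(1)$ and $\|T\|_k=n^{O(1)}$.

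b) $L(G)$ is the set of yields of a 3-TS set $T$ with arities $O(\log n)$ and $\|T\|_3=n^{O(1)}$.

c) For some such $G$, every $k$-TS set with yields $L(G)$, with $k\ge3$ and arities at most $r$, satisfies $7r^{k-2}\ge\log n$.

*Proof.*

a) Apply Lemma IV.1 to $G$, with $\Theta=\emptyset$ and the standard parameters. Let $e=\lceil\log(4K+1)\rceil$ and $\Delta=e+1$. Take the least $q$ with $2^q\ge2n$ and $2^{q/2}\ge\Delta$, so that $s=O(\log n)$.

In each rich right-hand side choose $K-1$ disjoint factors from $\Sigma^s$ as slots. The slots, the nonterminals and the remaining runs of letters make at most $4K+1$ parts. Bracket each part in a balanced way, and join the parts by a balanced tree. This gives one tile for each rich production, named by its left-hand side.

By (1), the tiles can be signed with their names. They have depth at most $h=e+\lceil\log((4K+3)s)\rceil$. Let $F$ contain one balanced skeleton for each word of $L(G)$ shorter than $Ks$. Lemmas III.1 and III.2 apply with $k=h+e+1$. A window has fewer than $2^k=O(\log n)$ nodes.

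b) Apply Lemma IV.1 with $\Theta=\emptyset$, $s=7\lceil\log 2n\rceil$ and $K=1+\lceil7\log(|\Sigma|+1)\rceil$. A name can be written in $Ks/7$ bits, and a rich right-hand side contains that many disjoint groups of seven consecutive letters. Make each group into the following children of the tile root:
$$\sigma(a_1,a_2),\,a_3,\,a_4,\,\sigma(a_5,a_6,a_7)\quad\text{for the bit }0,$$
$$\sigma(a_1,a_2),\,a_3,\,a_4,\,a_5,\,\sigma(a_6,a_7)\quad\text{for the bit }1.$$
Put each maximal run of two or more remaining letters under one child $\sigma$. All other symbols become children of the root.

The tile roots are exactly the nodes that have an inner child. Among their children, the maximal runs of at least two terminals spell the name. So Lemma III.1 applies with $d=e=1$ and $h=2$, where $F$ consists of the skeletons of depth one of the short words. Each tile has $O(\log n)$ nodes and $O(1)$ holes, so each window has $O(\log n)$ nodes.

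c) The language $\{a^{2^n}\}$ has a binary grammar with $n$ nonterminals. A skeleton of this word with arities at most $r$ has a path with at least $n/\log r$ nodes. Their subtrees have different numbers of leaves, so by (E) they have different $k$-roots.

A $k$-root has fewer than $2r^{k-2}$ nodes, and there are at most $8^\nu$ ordered trees with two labels and at most $\nu$ nodes. Hence $\log n-\log\log r\le6r^{k-2}$. The claim follows, since $\log\log r\le r^{k-2}$. □

Thus $k$ in a) is optimal up to an additive constant, and the arity in b) is optimal up to a constant factor. The value 3 cannot be lowered: by (E), no 2-TS set has the yields $aa^+\cup bb^+$.

We now ask that every word keep its number of derivations. As in Krieger's theorem [8], a strict inequality between growth rates leaves only an obvious counting obstruction.

**Theorem V.2.** Let $f(w)$ be the number of derivation trees of $w$ in a binary grammar $G$. Suppose that $f(w)\le C\gamma^{|w|}$ for some $C$ and some $\gamma<4$. The following are equivalent:

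a) $f(w)\le\mathrm{Cat}(|w|-1)$ for every nonempty $w$.

b) For some $k$, there is a $k$-TS set of binary skeletons with exactly $f(w)$ members of yield $w$, for every $w$.

In particular, every unambiguous binary grammar is equivalent to an unambiguous one with $k$-TS skeletons.

*Proof.* Clearly b) implies a). Assume a). We may suppose that $\gamma\ge1$ and that $G$ has no useless symbols. Choose $K\ge2$ with
$$\log\gamma+\frac{2+\log(|\Sigma|+1)}{K}<2. \tag{2}$$
Apply Lemma IV.1 with $\Theta=\emptyset$ and $s=b^2$. Below, $o(1)$ refers to $b\to\infty$ and is uniform over productions.

Consider a rich right-hand side with $\ell\ge Ks$ letters. They form at most $K+2$ runs, which contain at least $\ell/b-(K+2)$ disjoint factors of length $b$. Take any binary tile that has these factors as slots.

Let $\mathcal C$ consist of all $\mathrm{Cat}(b-2)$ admissible shapes, and let $\Delta=(4K+3)s+K+1$. Then $\log D=(2-o(1))b$, so the message can hold at least $(2-o(1))\ell$ bits. Reserve a fixed number of initial digits for the name. They account for at most $(\log(|\Sigma|+1)/K+o(1))\ell$ bits.

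We now count the productions with the same two sides as the given one. They come from distinct fragments with the same root and the same sequence of leaves. This sequence has at most $\ell+s$ letters and at most $K+1$ nonterminals.

Complete each of these nonterminals by a fixed derivation tree of $G$, and place the result in a fixed context from the start symbol. This gives distinct derivation trees of a single word. Its length is at most $\ell+s+(K+2)c_0$, where $c_0$ depends only on $G$. So the productions with the same two sides can be numbered with at most $(\log\gamma+2/K+o(1))\ell$ bits. By (2), for large $b$ this number fits in the remaining digits.

Sign the tiles with these messages. By Lemma III.2, an assembled skeleton determines the tile roots, their names and their numbers. It therefore determines the productions of $H^\circ$ that were used, and hence the derivation tree of $G$. Thus each word $w$ of length at least $Ks$ has exactly $f(w)$ assembled skeletons, and shorter words have none.

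For each shorter word $w$, put $f(w)$ distinct binary skeletons in $F$, which a) permits. Apply Lemma III.1 with $k$ large enough. □

**Example 2.** The theorem fails for $\gamma=4$. A binary grammar that records parity derives each binary skeleton over $\{a\}$ with an even number of leaves exactly once. It satisfies a). A set as in b) would contain all even combs and no odd comb, contrary to (E). □

## VI. k-TS SETS CLOSE TO A GIVEN GRAMMAR

Let $0<\varepsilon\le1/2$. A skeleton is *$\varepsilon$-close* to a derivation tree $t$ if it has the same yield and contains all but at most a fraction $\varepsilon$ of the brackets of $t$. If both trees are binary, at most the same fraction of its own brackets are new.

**Theorem VI.1.** Let $G$ be a binary grammar with $n$ nonterminals. There is a map $\varphi$ from the derivation trees of $G$ to binary skeletons such that:

a) $\varphi(t)$ is $\varepsilon$-close to $t$, for every $t$.

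b) The image $T$ of $\varphi$ is $k$-TS, with $k=O(\varepsilon^{-1}\log n+\varepsilon^{-2})$.

c) $\|T\|_k\le n^{c}$, where $c$ depends only on $\varepsilon$ and $\Sigma$.

*Proof.* Use the standard parameters and put $m=\lceil84Ks/\varepsilon\rceil$. The value of $q$ is fixed in Step 4. A derivation tree with fewer than $m$ leaves is sent to its own skeleton, and these skeletons form $F$. Now let $t$ have $\ell\ge m$ leaves.

*Step 1. Cutting the tree.* We use a bottom-up partition of a familiar kind (compare [4]). For an inner node $v$, let $P(v)$ be the fragment that extends from $v$ down to the leaves and to the nearest marked proper descendants. These descendants are its *holes*. Mark $v$ if $P(v)$ has at least $m$ terminals or has two holes.

For an unmarked $v$, the fragment $P(v)$ has fewer than $m$ terminals and at most one hole. Hence every $P(v)$ has fewer than $2m$ terminals and at most two holes.

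Call $v$ a *junction* if $P(v)$ has two holes. A *strip* is a fragment $P(v)$, where $v$ is not a junction and is marked, or is the root, or is a child of a junction. Every inner node is either a junction or an inner node of exactly one strip. A strip has at most one hole, and a strip without holes has at least $m$ terminals.

At most $\ell/m$ marked nodes are not junctions, since their fragments contain disjoint sets of at least $m$ terminals. The junctions are the branching nodes of the tree of marked nodes, so there are fewer than $\ell/m$ of them. It follows that there are at most $4\ell/m$ strips.

A strip is *heavy* if it has at least $2Ks$ terminals, and *light* otherwise. The junctions and the inner nodes of light strips are *loose*. We shall give up the brackets of all loose nodes.

*Step 2. Forming the tiles.* Annotate each inner node $v$ with its nonterminal, the numbers of terminals and holes of $P(v)$, and its role. There are five roles: junction, and root or other node of a heavy or light strip. So there are $n_1\le30nm$ annotations.

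Correctness of an annotation is a condition on the root and on each node together with its children. Thus the correctly annotated trees with at least $m$ leaves are the derivation trees of a binary grammar $G_1$ with several start symbols.

Let $\Theta$ be the set of annotations of roots of heavy strips. Let $H$ consist of the productions of $G_1$ with loose left-hand side, with $\Theta$ regarded as a set of terminals. Form $H^\circ$ by Lemma IV.1. For $X\in\Theta$, add a new name $\hat X$ and the production $\hat X\to X$. For a loose annotation $X$, put $\hat X=X$.

Call the root of $t$ and the holes of its heavy strips *entries*. An entry is either the root of a heavy strip or loose. At a loose entry there begins a derivation tree of $H$, whose leaves in $\Theta$ are the roots of the next heavy strips. There is at least one such leaf, because below a loose entry lies a strip without holes, which is heavy. So only rich productions of $H^\circ$ are used.

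A tile is given by a production $A\to\beta$ together with, for each occurrence in $\beta$ of a letter $X\in\Theta$, a heavy strip with root $X$. Its holes are the nonterminals of $\beta$ and the holes of these strips. A strip hole annotated $Y$ receives the name $\hat Y$. We keep the tiles that arise from annotated trees, and the initial names are the $\hat X$ for start symbols $X$ of $G_1$.

By Lemma IV.1 a), tilings from initial names correspond bijectively to derivation trees of $G_1$. By Lemma IV.1 b), a tile has at most $7m$ leaves and at most $K+4$ holes.

*Step 3. Shaping the tiles.* We first arrange for each tile to have $K$ disjoint subtrees with $s$ leaves, all terminal. If $\beta$ has no letter of $\Theta$, richness allows this directly.

Otherwise, keep the skeletons of the strips, and join them with the other symbols of $\beta$ in any binary way. In the first strip, take a lowest node that has at least $2Ks$ terminals of the strip below it. It has fewer than $4Ks$ of them and at most one hole, so $Ks$ of them are consecutive. Rebracket the part of the strip below this node so as to produce the $K$ subtrees. Fewer than $4Ks$ brackets are affected.

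In both cases, declare $K-1$ of the subtrees to be slots.

Next we move the holes away from the root. The inner nodes outside the slots are closed under taking ancestors, and the spare subtree supplies $s-1$ of them. Remove a set of exactly $s-1$ inner nodes outside the slots that is closed under taking ancestors. There remains a sequence of $s$ trees, at most $K+4$ of which contain holes. So some $2\rho$ consecutive trees contain no hole, where
$$\rho=\Big\lfloor\frac{s-K-4}{2K+10}\Big\rfloor .$$
Split the sequence in the middle of these $2\rho$ trees. Join the left part as a left comb and the right part as a right comb, and put both under a new root. The slots are intact, and every hole now has depth greater than $\rho$.

*Step 4. Signing.* Put $\Delta=7m$, and choose $q$ so that
$$s\ge\max(4/\varepsilon,\ 4K+20),\qquad 7m\le2^{q/2},\qquad n_1(n_1+2)\le2^q .$$
Since $m=O(q/\varepsilon)$ and $n_1\le30nm$, some $q=O(\log n+1/\varepsilon)$ suffices. There are at most $n_1(n_1+2)(|\Sigma|+1)^s$ names, so by (1) the tiles can be signed with their names.

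Let $\varphi(t)$ be the skeleton assembled from the tiling of $t$. Lemmas III.1 and III.2, with $d=e=h=7m$, prove b) for $k=14m+1$.

*Step 5. Counting lost brackets.* At each entry, passing from $H$ to $H^\circ$ preserves the yield over $\Sigma\cup\Theta$. Hence each heavy strip keeps its position in the word, and its hole is filled by a tree with the same yield as before. A bracket of a heavy strip can therefore be lost only in Steps 3 and 4. The losses are as follows:

- Junctions account for fewer than $\ell/m$ brackets.
- A light strip accounts for fewer than $2Ks$ brackets.
- A heavy strip loses fewer than $4Ks+s\le5Ks$ brackets in Step 3. This count includes all its brackets inside slots.
- The rotations act on disjoint subtrees with $s$ leaves, so they cost at most $\ell/s$ brackets.

The total is at most
$$\frac{\ell}{m}+\frac{4\ell}{m}\cdot5Ks+\frac{\ell}{s}\ \le\ \frac{21Ks\,\ell}{m}+\frac{\ell}{s}\ \le\ \frac{\varepsilon\ell}{2}\ \le\ \varepsilon(\ell-1).$$
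This proves a).

*Step 6. Counting windows.* Successive tile roots on a path are more than $\rho$ levels apart, and $k/\rho=O(1/\varepsilon)$. Since a tile has at most $K+4$ holes, a window meets $2^{O(1/\varepsilon)}$ tiles, each with $O(m)$ nodes. Members of $F$ have fewer than $2m$ nodes. For fixed $\varepsilon$, all windows and $k$-roots therefore have $O(\log n)$ nodes, which proves c). □

If nodes of arity three and four are allowed, no false bracket is needed.

**Theorem VI.2.** For every binary grammar with $n$ nonterminals, one can delete at most a fraction $\varepsilon$ of the brackets of each derivation tree so that the resulting skeletons form a $k$-TS set with arities at most four and
$$k=O\!\left(\frac1\varepsilon\Big(1+\frac{\log n}{\log(1/\varepsilon)}\Big)\right).$$

*Proof.* Put $R=\lceil1/\varepsilon\rceil$, $j=\lceil\log n/\log R\rceil$ and $p=(j+2)(R+1)$. Encode each nonterminal by $j$ digits in $\{1,\dots,R\}$. Derivation trees of depth less than $p$ keep their skeletons, which form $F$.

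In any other tree, make a hole at each node of depth $p$ whose subtree has depth at least $p$, and repeat below the holes. This cuts the tree into fragments of depth less than $2p$. We take them as tiles, with nonterminals as names. Filling the holes of a fragment with matching trees of depth at least $p$ and cutting again returns that fragment. So tilings correspond bijectively to derivation trees of depth at least $p$.

In each fragment take the leftmost path $v_0,\dots,v_{p-1}$ of inner nodes from the root. Deleting a node attaches its children to its parent. First delete $v_1$ and $v_2$. Then, for each digit $\delta$ of the name in turn, keep the next $\delta$ nodes of the path and delete the following one. This uses at most $3+j(R+1)\le p$ nodes, and deletes $j+2<\varepsilon p$ of them.

The tile roots are now exactly the nodes of arity four. The ternary nodes of a tile are those that are not separated from its root by another node of arity four, and their depths determine its name. Lemma III.1 applies with $d=e=p$ and $k=2p+1$. □

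The next result shows that Theorem VI.2 is optimal in both parameters, and that the bound on $k$ in Theorem VI.1 is optimal for fixed $\varepsilon$.

**Theorem VI.3.** For $n\ge6$, let $G_n$ have the productions $A_i\to aA_{i-1}$, with indices modulo $n$, and $A_2\to aa$. Its start symbol is $A_0$. Suppose that a $k$-TS set has the yields $L(G_n)=(a^n)^+$ and contains a skeleton $\varepsilon$-close to each derivation tree of $G_n$. Then
$$k\ \ge\ \frac1{4\varepsilon}\max\Big(1,\ \frac{\log(n/5)}{\log(192/\varepsilon)}\Big).$$

*Proof.* Let $\ell$ be a large multiple of $n$, and let $t$ be a member that is $\varepsilon$-close to the right comb on $a^\ell$. The rightmost branch of $t$ has inner nodes $x_1,\dots,x_M$, with $M\ge(1-\varepsilon)(\ell-1)$. Let the forest hanging to the left of this branch at $x_i$ have $1+g_i$ leaves. Then $\sum g_i=\ell-1-M\le2\varepsilon M$.

Put $E=\lfloor4\varepsilon k\rfloor$. By averaging, at least $M/2-k$ indices $i\le M-k$ satisfy $g_i+\dots+g_{i+k-1}\le E$. The corresponding subtrees $t/x_i$ have distinct numbers of leaves. For large $\ell$, these numbers cover at least $n/5$ residues modulo $n$. By (E), different residues require different $k$-roots.

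The $k$-root of $t/x_i$ is determined by the forests at $x_i,\dots,x_{i+k-1}$. There is one forest with one leaf. For $g\ge1$, a forest with $1+g$ leaves has at most $3g$ nodes, so there are at most $64^g$ such forests. Hence
$$\frac n5\le\binom{k+E}{E}64^E .$$
Since $n\ge6$, we have $E\ge1$, and so $4\varepsilon k\ge1$. Then $E\ge2\varepsilon k$, which gives $(k+E)/E\le1/\varepsilon$. The right-hand side is thus at most $(192/\varepsilon)^{4\varepsilon k}$. □

## VII. INFERENCE

Given $k$ and a finite sample $S$, the algorithm of [5] collects the $k$-roots and $k$-windows of $S$ and returns an automaton for $T_k(S)$. This takes time polynomial in the size of $S$. In our constructions, $k$ can be computed from $\Sigma$, $\varepsilon$ and an upper bound on $n$.

**Theorem VII.1.** Let $T$ be the set given by Theorem V.1 a) or b), or by Theorem VI.1 with $\varepsilon$ fixed. Run the algorithm with the corresponding $k$ on examples from $T$.

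a) Every hypothesis is contained in $T$. On any enumeration of $T$, the algorithm converges to $T$, and so to a grammar for $L(G)$, after $n^{O(1)}$ changes of hypothesis.

b) Under any distribution on $T$, a sample of $\eta^{-1}(n^{O(1)}+\ln(1/\delta))$ independent examples gives, with probability at least $1-\delta$, a hypothesis of probability mass at least $1-\eta$.

*Proof.* If $S\subseteq T$, then $T_k(S)\subseteq T_k(T)=T$. Each change of hypothesis adds one of the $\|T\|_k$ roots and windows, and the hypothesis equals $T$ once all have appeared. This proves a).

For b), there are at most $2^{\|T\|_k}$ possible hypotheses. One of mass less than $1-\eta$ contains $i$ independent examples with probability at most $\exp(-\eta i)$. Apply the union bound. □

Each construction in Theorems V.1 a), V.1 b), VI.1 and VI.2 defines a yield-preserving map $\varphi$ from derivation trees onto a $k$-TS set $T$. These maps also carry the probabilities.

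**Theorem VII.2.** Give the productions of $G$ positive probabilities that define a distribution on its finite derivation trees. Then there are probabilities on the productions of $G_T$ that generate exactly the image $\mu$ of this distribution under $\varphi$. In particular, every word has the same probability in $G$ and in $G_T$.

*Proof.* Weight each tile by the product of the probabilities of the productions of $G$ that it stands for. By readability, the window at a tile root determines the name and the tree of that tile, including the names of its holes. Let the weight $\lambda$ of this window be the total weight of the tiles with that name and that tree. Give all other windows weight 1. Summing over tilings, an assembled skeleton $t$ satisfies
$$\mu(t)=\pi\big(t|(k-2)\big)\prod_x\lambda\big((t/x)|(k-1)\big), \tag{3}$$
with $\pi=1$.

In each construction, the members of $F$ are not assembled skeletons, and each is its own $k$-root. So $\pi$ can be given positive values on them that make (3) hold throughout $T$.

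It remains to normalize, in the usual way [1]. Let $Z(\alpha)$ be the sum of $\prod_x\lambda$ over the skeletons with $k$-root $\alpha$ whose windows all occur in $T$. Substituting these skeletons at one fixed occurrence of $\alpha$ gives distinct members of $T$, and leaves the other factors of (3) unchanged. Hence $0<Z(\alpha)<\infty$.

Give the production of a window $\omega=\sigma(\alpha_1,\dots,\alpha_r)$ with $k$-root $\alpha$ the probability $\lambda(\omega)\prod_iZ(\alpha_i)/Z(\alpha)$. For its copy at the start symbol, multiply by $\pi(\alpha)Z(\alpha)$. The probabilities sum to one for each nonterminal, and their product over a derivation telescopes to (3). □

## VIII. CONCLUSION

Sakakibara [12] showed that every context-free language has a reversible grammar, which can be identified from its skeletons. García's question was how much of this generality remains for $k$-TS skeletons. All of it remains, within Chomsky normal form, with polynomially many patterns, and with skeletons as close as desired to those of a given binary grammar.

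As in [12], the examples must come from the transformed grammar, so they are prepared by someone who knows $G$. Some change is unavoidable under standard assumptions. The skeleton of a word in a right-linear binary grammar is determined by the word. Hence a polynomial-time guarantee like Theorem VII.1 b) for $\varepsilon=0$ would allow finite automata to be learned under every distribution, and this would break RSA by the result of Kearns and Valiant [7]. Theorem VI.1 removes this obstacle for every $\varepsilon>0$.

The exponent in our bound on $\|T\|_k$ grows exponentially with $1/\varepsilon$. We do not know whether it can be made polynomial in $1/\varepsilon$, or whether binary skeletons can attain the bound of Theorem VI.3 as $\varepsilon$ tends to zero.

## IX. REFERENCES

[1] S. Abney, D. McAllester and F. Pereira. "Relating probabilistic grammars and automata". *Proc. 37th Annual Meeting of the ACL*, pp. 542-549, 1999.

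[2] S. Crespi Reghizzi and P. San Pietro. "From regular to strictly locally testable languages". arXiv:1108.3626, 2011.

[3] S. Crespi Reghizzi and P. San Pietro. "Homomorphic characterization of tree languages based on comma-free encoding". *Proc. LATA*, LNCS 12638, 2021.

[4] G.N. Frederickson. "Data structures for on-line updating of minimum spanning trees, with applications". *SIAM Journal on Computing*, 14, pp. 781-798, 1985.

[5] P. García. "Learning k-Testable tree sets from positive data". Technical Report DSIC-II/46/93, Universidad Politécnica de Valencia, 1993.

[6] M.A. Harrison. *Introduction to Formal Language Theory*. Addison-Wesley, 1978.

[7] M. Kearns and L. Valiant. "Cryptographic limitations on learning Boolean formulae and finite automata". *Journal of the ACM*, 41, pp. 67-95, 1994.

[8] W. Krieger. "On the subsystems of topological Markov chains". *Ergodic Theory and Dynamical Systems*, 2, pp. 195-202, 1982.

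[9] C. Lautemann, T. Schwentick and D. Thérien. "Logics for context-free languages". *Proc. Computer Science Logic 1994*, LNCS 933, pp. 205-216, 1995.

[10] H.A. Maurer, A. Salomaa and D. Wood. "A supernormal-form theorem for context-free grammars". *Journal of the ACM*, 30, pp. 95-102, 1983.

[11] J.R. Rico-Juan, J. Calera-Rubio and R.C. Carrasco. "Stochastic k-testable tree languages and applications". *Proc. ICGI*, LNAI 2484, 2002.

[12] Y. Sakakibara. "Efficient learning of context-free grammars from positive structural examples". *Information and Computation*, 97, pp. 23-60, 1992.
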